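# Constrained Combinatorial Bandits Beyond I.I.D. Contexts: A Sharp Three-Halves Law for Convex Symmetric Classes

Claude

*Autonomous unpublished manuscript*

***Abstract*—Networks of unrestricted width with a norm-bounded output layer form a convex symmetric function class, whatever their hidden architecture. We ask how much harder such a class becomes when contexts are no longer i.i.d. Fix a known, bounded, convex symmetric class on a finite input set. Let $R$ be its minimax regret over $T$ rounds with $T$ arms per round and i.i.d. contexts. We prove that its minimax regret under adaptive contexts is $\widetilde O(\sqrt T+R^{3/2}/T^{1/4})$. The bound involves no kernel, covering number, eluder dimension or size of the input set. The law is sharp up to logarithms: for every $\sqrt T\lesssim R\le T^{5/6}$, some class (depending on $T$) attains it on a context sequence fixed in advance. Under Slater's condition, our primal-dual algorithm also handles combinatorial selection and an anytime cumulative constraint, with zero violation after a burn-in period. The results are statistical: the algorithm is not computationally efficient.**

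## I. Introduction

A crowdsourcing platform repeatedly selects several workers, earns a reward and spends a budget. Rewards and costs are unknown nonlinear functions of the context, and the budget should be respected at all times. Wang, Bian, Liu and Shao [1] model this problem as *neural constrained combinatorial bandits*. They seek sublinear regret and minimal violation, essentially independent of the number of arms, without structural assumptions on the two functions.

Their guarantees rest on two restrictions. The contexts are i.i.d., and the bounds depend on the effective dimension $\tilde d$ of a neural tangent kernel (NTK). Yet available workers drift and react to past assignments, and a network that learns features need not be described by its NTK.

Some assumption is unavoidable. The weakest possible one is that the function class is learnable with i.i.d. contexts, one selected arm and no constraint. This leads to the question: *"Does learnability of this plain problem already imply learnability of the full problem under arbitrary contexts, and at what price?"*

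For general classes it does not. Thresholds on a line are easy under i.i.d. contexts, while bisection forces linear regret. We show that convexity and symmetry, which overparameterization provides, change the answer. Our contributions are as follows.

- **Modeling.** We allow any known, bounded, convex symmetric class on a finite input set. Its dimension $D$ equals $1+R^2/T$ up to logarithms, where $R$ is the minimax regret of the plain problem with $T$ arms.
- **Algorithm Design.** We give *Repair-PD*, which combines a virtual queue with exponential weights over corrected least-squares estimates.
- **Theoretical Analysis.** Suppose $M$ arms are selected per round and Slater's constant is $\delta$. Under adaptive contexts, the regret against the round-by-round baseline is $\widetilde O(M^2D^{3/4}\sqrt\tau/\delta)$ at every round $\tau$. The violation is zero after $\widetilde O(M^2D^{3/2}/\delta^2)$ rounds.
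- **Lower Bounds.** Dropping the i.i.d. assumption thus turns $\sqrt{DT}$ into at most $\sqrt{D^{3/2}T}$, up to logarithms. We construct classes that suffer this loss even for oblivious contexts. We also show that the upper bound cannot be derived from the eluder dimension.

**Main Notations.** Let $[k]=\{1,\dots,k\}$, $[y]^+=\max\{y,0\}$ and $\|x\|_A^2=x^\top Ax$. The letter $C$ and the symbol $\lesssim$ denote or hide absolute constants. With $N$ arms and horizon $T$, we set $L=\log(8NT)$, and $\widetilde O$ hides powers of $L$.

## II. Related Works

**Linear, Kernel and Neural Bandits.** Optimistic algorithms give bounds of the form $\tilde d\sqrt T$ [1], [2]. For oblivious contexts, the rate $\widetilde O(\sqrt{\gamma_TT})$ is achievable, where $\gamma_T$ is the information gain [3]. This is essentially unimprovable even without contexts [4], so kernel classes pay almost nothing for oblivious contexts.

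The closest algorithmic work is by Jin [5], who obtains nearly minimax regret for *linear* rewards with adaptive action sets by aggregating "repaired" estimates. We use the same repair-and-aggregate idea, which has roots in [6], and claim no novelty for it or for the linear case. The new points are that convexity and i.i.d. learnability supply all the structure it needs, and that the resulting loss occurs without adaptivity.

**General Function Classes.** Standard bounds combine a covering number with the eluder dimension [7] or the decision-estimation coefficient [8]. We work with the scale-sensitive star number of [9], which extends [10]. In [9], the star number governs gap-dependent regret for i.i.d. contexts, and the eluder dimension governs it for adversarial contexts. The two can be arbitrarily far apart [9], [11]. We also use the duality between moduli of continuity and linear estimators [12], leave-one-out counting [10], [13], and nearly orthogonal vectors as in lower bounds for misspecified linear bandits [14].

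**Bandits with Anytime Cumulative Constraints.** Tightened virtual queues give zero violation for linear, kernel and NTK models [1], [15], [16]. Regression-based methods cover general classes, but need an online regression guarantee and pay polynomially for the number of arms [17], [18]. Our dual analysis follows this line.

## III. System Model & Problem Formulation

**Function Class.** Let $\mathcal X$ be a finite input set. No bound will depend on its size. The agent knows a compact convex class $\mathcal F=-\mathcal F\subseteq[-1,1]^{\mathcal X}$. The motivating example is the closure of
$$\operatorname{absconv}(\mathcal G)=\Big\{\sum\nolimits_i a_ig_i:\ g_i\in\mathcal G,\ \sum\nolimits_i|a_i|\le1\Big\},$$
where $\mathcal G$ is any family of bounded hidden units. The mean reward $r$ and mean cost $u$ are unknown members of $\mathcal F$.

**Contexts.** In round $t$, the environment chooses a distribution $p_t$ on $\mathcal X^N$, knowing $r$, $u$ and the history. The agent sees $c(t)=(x_{t,1},\dots,x_{t,N})\sim p_t$. We call this general model *adaptive*. Contexts are *i.i.d.* if $p_t$ is one fixed distribution, and *oblivious* if the whole sequence $c(1),\dots,c(T)$ is fixed in advance.

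**Combinatorial Selection.** The agent selects $S(t)\subseteq[N]$ of size $M$. For each $j\in S(t)$, it observes $r(x_{t,j})$ and $u(x_{t,j})$ with independent standard Gaussian noise. In round $t$, we write $f(S)=\sum_{j\in S}f(x_{t,j})$.

**Problem Formulation.** The budget per round is $b\in[-M,M]$. Let $\mathrm{OPT}_t$ be the largest value of $\mathbb E_{p_t}r(S)$ over randomized maps from contexts to size-$M$ sets with $\mathbb E_{p_t}u(S)\le b$. Define
$$\mathcal R(\tau)=\mathbb E\sum_{t\le\tau}\big(\mathrm{OPT}_t-r(S(t))\big),\qquad \mathcal V(\tau)=\Big[\mathbb E\sum_{t\le\tau}\big(u(S(t))-b\big)\Big]^+ .$$
For i.i.d. contexts these are the criteria of [1]. For adversarial contexts, sublinear regret is impossible against a baseline that moves budget between rounds [17].

**Assumption 1 (Slater's Condition).** There is a known $\delta\in(0,1]$ such that, in every round, some randomized map has $\mathbb E_{p_t}u(S)\le b-\delta$.

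**The Plain Problem.** Take $M=1$, $N=T$ and no constraint. Denote its minimax regrets in the three context models by
$$R_{\rm iid}(T)\le R_{\rm obl}(T)\le R_{\rm ada}(T).$$
Contexts with fewer than $T$ inputs are included by repeating inputs.

## IV. Algorithm Design

### A. From Stars to Linear Prediction

**Definition 1 (Star and Dimension).** A *star of height $h$* consists of inputs $x_1,\dots,x_k$ and functions $f_1,\dots,f_k\in\mathcal F$ with
$$f_i(x_i)=h,\qquad \sum\nolimits_{j\ne i}f_i(x_j)^2\le h^2/4 .$$
Let $s(h)$ be the largest such $k$. The *dimension* $D$ is the least positive integer with $s(\sqrt{D/T})\le D$. We put $\alpha=\sqrt{D/T}$.

A star remains a star if we delete points or scale its functions down. Thus $s$ is nonincreasing. Also $D\le T+1$. Our upper bounds are trivial if $D>T$, so we assume $\alpha\le1$.

For a distribution $P$ on $\mathcal X$, define
$$v_P(x)=\min\Big\{\sum_z\frac{a(z)^2}{P(z)}:\ \Big|f(x)-\sum_za(z)f(z)\Big|\le\alpha\ \ \forall f\in\mathcal F\Big\}.\tag{1}$$
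Here $a$ is supported on the support of $P$, and $\min\emptyset=\infty$. Similarly, $x$ is *$\sigma$-predictable* from a list $(z_i)$ if some $a$ with $\|a\|_2\le\sigma$ has $|f(x)-\sum_ia_if(z_i)|\le\alpha$ for all $f\in\mathcal F$.

**Lemma 1 (Most Points Are Predictable).**

*(a) For every $P$ and $y>0$, $P\{x:v_P(x)>y\}\le16D/y$.*

*(b) For $\sigma\in(0,1]$, at most $16D/\sigma^2$ entries of any list fail to be $\sigma$-predictable from its other entries.*

*Proof.* (a) Call $x$ bad if $v_P(x)>y$. By symmetry and the minimax theorem,
$$\alpha<\min_{\|w\|_{L^2(P)}\le\sqrt y}\ \max_{f}\big(f(x)-\mathbb E_P[wf]\big)=\max_f\big(f(x)-\sqrt y\,\|f\|_{L^2(P)}\big).$$
Scaling a maximizer down gives $f_x\in\mathcal F$ with $f_x(x)=\alpha$ and $\mathbb E_Pf_x^2\le\alpha^2/y$.

Draw $\lceil y/8\rceil$ independent points from $P$. Keep a bad point $x$ if the sum of $f_x^2$ over the other draws is at most $\alpha^2/4$. By Markov's inequality, this has conditional probability at least $1/2$. The kept points form a star, so $D\ge yP(\text{bad})/16$.

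(b) The same duality gives each unpredictable entry a function with value $\alpha$ there and sum of squares at most $\alpha^2/\sigma^2$ on the other entries. Sample these entries independently with probability $\sigma^2/8$ and argue as in (a). ∎

**Lemma 2 (Features).** *There are finite-dimensional vectors $\phi(x)$ and $\theta_f$ such that, for all $x\in\mathcal X$ and $f\in\mathcal F$,*
$$|f(x)-\langle\theta_f,\phi(x)\rangle|\le\alpha,\qquad\|\theta_f\|^2\le5D .$$
*Moreover, any $T$ inputs satisfy $\log\det\big(I+\sum_t\phi(z_t)\phi(z_t)^\top\big)\le\Gamma$, where $\Gamma\lesssim DL$.*

*Proof.* Say that $P$ *serves* $x$ if $v_P(x)\le32D$. By Lemma 1(a), every distribution serves at least half of its own mass. Only finitely many subsets of $\mathcal X$ can be served. The minimax theorem therefore gives a random $P$ that serves each $x$ with probability at least $1/2$.

Let $q=\mathbb EP$. For each $x$, average the optimal weights in (1), conditionally on $P$ serving $x$. Since $a^2/p$ is jointly convex and $q\ge\frac12\mathbb E[P\mid P\text{ serves }x]$, we get $v_q(x)\le64D$. Hence there are $w_x\in L^2(q)$ with
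$$\|w_x\|^2\le64D,\qquad |f(x)-\langle w_x,f\rangle|\le\alpha\quad\forall f\in\mathcal F.\tag{2}$$

The operator $(Af)(x)=\langle w_x,f\rangle$ on $L^2(q)$ has squared Hilbert–Schmidt norm at most $64D$. Let $\Pi$ project onto the eigenvectors of $(I-A)^*(I-A)$ with eigenvalue below $1/4$. Each such unit eigenvector $e$ has $\|Ae\|>1/2$, so $\operatorname{rank}\Pi\le256D$. For $f\in\mathcal F$, the bound $\|(I-A)f\|\le\alpha$ gives $\|(I-\Pi)f\|\le2\alpha$. Set
$$\phi(x)=\Pi w_x+\tfrac{\alpha}{\sqrt D}(I-\Pi)w_x,\qquad\theta_f=\Pi f+\tfrac{\sqrt D}{\alpha}(I-\Pi)f .$$
Then $\langle\theta_f,\phi(x)\rangle=\langle w_x,f\rangle$ and $\|\theta_f\|^2\le1+4D$.

A positive definite determinant is at most the product of the determinants of its diagonal blocks. So we may take $\Gamma=256D\log(1+64DT)+64\alpha^2T$. ∎

### B. The Repair-Based Primal-Dual Algorithm

In each round we learn from one selected input $Z_t$. Put
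$$\Sigma_t=I+\sum_{t'<t}\phi(Z_{t'})\phi(Z_{t'})^\top,\quad \omega_t(x)=\|\phi(x)\|_{\Sigma_t^{-1}},\quad W_t(x)=\min\{2,\lambda\omega_t(x)\},$$
where $\lambda=D^{1/4}$. A confidence ellipsoid would need $\lambda$ of order $\sqrt D$. With our smaller value, the intervals can fail, and we let experts guess where.

**Definition 2 (Repair List).** A *repair* is a tuple $(t,j,\pm,f)$ with $t\in[T]$, $j\in[N]$ and $f$ one of the symbols $r,u$. At the start of round $t$, it adds
$$\pm\lambda\Sigma_t^{-1}\phi(x_{t,j})/\omega_t(x_{t,j})$$
to the estimate $\widehat\theta_f$. It does nothing if $\phi(x_{t,j})=0$.

An *expert* is a finite list $\rho$ of repairs, with prior $\pi(\rho)=2^{-|\rho|-1}(4NT)^{-|\rho|}$. It starts from $\widehat\theta_r=\widehat\theta_u=0$. After an observation $Y$ of $f(Z_t)$, it performs the least-squares update
$$\widehat\theta_f\leftarrow\widehat\theta_f+\Sigma_{t+1}^{-1}\phi(Z_t)\big(Y-\langle\widehat\theta_f,\phi(Z_t)\rangle\big).\tag{3}$$
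Its predictions $\widehat r(x),\widehat u(x)$ are $\langle\widehat\theta_f,\phi(x)\rangle$ clipped to $[-1,1]$.

---

**Algorithm 1: Repair-PD**

**Initialization:** $Q(1)=0$, $\Lambda=4M/\delta$, $V_t=\delta\sqrt t$, and $\epsilon_t=\min\{\delta/2,\ C_1MD^{3/4}L^2/\sqrt t\}$. The absolute constant $C_1$ is fixed in the proof of Theorem 2. Without a constraint, set $\Lambda=0$ and omit step 6.

For $t=1,\dots,T$:

1. **Parameter Setup.** If $t=2^k$, reset the weights to $w(\rho)=\pi(\rho)$ and set $\eta=1/(12D^{1/4}2^{k/2})$. Set $\zeta_t=\min\{Q(t)/V_t,\Lambda\}$.
2. **MaxWeight.** Observe $c(t)$. Each expert applies its repairs for round $t$. It recommends the $M$ arms with the largest values of $(\widehat r-\zeta_t\widehat u)/(1+\Lambda)+W_t$. A superscript $\rho$ denotes an average over the arms that $\rho$ recommends.
3. **Feedbacks.** Draw $\rho$ proportionally to $w$ and play its recommendation $S(t)$. Let $Z_t$ be the input of a uniform arm in $S(t)$, and let $P_t$ be its law before both draws. From its observed reward $R_t$ and cost $U_t$, form $Y_t=(R_t-\zeta_tU_t)/(1+\Lambda)$.
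4. **Estimation.** Put $\bar v_t(x)=\min\{v_{P_t}(x),1/\eta\}$. If $v_{P_t}(x)\le1/\eta$, put $y_t(x)=a_x(Z_t)Y_t/P_t(Z_t)$, where $a_x$ attains (1). Otherwise put $y_t(x)=0$.
5. **Primal Update.** Apply (3) to every expert, and set
$$w(\rho)\leftarrow w(\rho)\big(1+\eta y_t^\rho+(\eta y_t^\rho)^2\big)\exp\big(2\eta W_t^\rho+3\eta^2\bar v_t^\rho\big).$$
6. **Dual Update.** Let $I_t$ be the total observed cost minus $b$, plus $\epsilon_t$. Set $Q(t+1)=[Q(t)+I_t]^+$.

---

Step 5 combines the variance bonus of Exp4.P [19] with a truncation in the style of Catoni [20].

## V. Theoretical Analysis

### A. Main Theorems

**Theorem 1 (Regret Bound).** *Under adaptive contexts and Assumption 1, Repair-PD satisfies, for all $\tau\in[T]$,*
$$\mathcal R(\tau)\lesssim M^2D^{3/4}L^2\sqrt\tau/\delta .$$
*Without a constraint, $\mathcal R(\tau)\lesssim MD^{3/4}L^2\sqrt\tau$.*

**Theorem 2 (Zero Constraint Violation).** *Under the same assumptions, $\mathcal V(\tau)\lesssim M^2D^{3/2}L^4/\delta$ for all $\tau\in[T]$. Moreover, $\mathcal V(\tau)=0$ whenever $4C_1^2M^2D^{3/2}L^4/\delta^2\le\tau\le T$.*

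**Theorem 3 (Three-Halves Law).** *Every class of Section III satisfies $D\le4+1152R_{\rm iid}(T)^2/T$ and*
$$R_{\rm ada}(T)\lesssim\Big(\sqrt T+\frac{R_{\rm iid}(T)^{3/2}}{T^{1/4}}\Big)\log^2(2T).$$

**Theorem 4 (Sharpness).** *For every sufficiently large $T$ and every integer $2\le n\le T^{1/3}$, some class of Section III satisfies*
$$R_{\rm iid}(T)\lesssim n\sqrt T\log^3T,\qquad R_{\rm obl}(T)\ge n^{3/2}\sqrt T/24 .$$

Thus i.i.d. regret polynomially below $T^{5/6}$ always gives sublinear adversarial regret at the same horizon. At $\widetilde O(T^{5/6})$, the oblivious regret can be linear. Sharpness refers to the worst class at a given horizon, and particular classes can pay less.

**Remark 1 (Relation to Effective Dimension).** Suppose $\mathcal F$ lies in the unit ball of a kernel with feature map $\psi$. Let $\gamma_T$ be the maximum of $\log\det(I+K)$ over Gram matrices $K$ of $T$ inputs. Then $D\le3\gamma_T+1$.

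To see this, take a star of $k\le T$ points and height $h=\sqrt{k/T}$, and list each point $\lfloor T/k\rfloor$ times. Let $\Sigma$ be the regularized design operator before $x_i$ is listed. Then $\|f_i\|_\Sigma^2\le5/4$, so $\|\psi(x_i)\|^2_{\Sigma^{-1}}\ge4h^2/5$. Each point therefore adds at least $\log1.4>1/3$ to the log-determinant.

For comparison, the leading regret term in [1] is $\widetilde O(M^{5/2}\tilde d\sqrt\tau/\delta)$, and the burn-in is $\widetilde O(M^3\tilde d^2/\delta^4)$. There $\tilde d$ is measured on the realized i.i.d. contexts.

### B. The Primal Component

Call an expert *accurate* in round $t$ if $|\widehat r-r|$ and $|\widehat u-u|$ are at most $W_t+\alpha$ on every arm of $c(t)$.

**Lemma 3 (Few Repairs Suffice).** *There is a random list $\rho^*$ that is accurate in every round and has $\mathbb E|\rho^*|\lesssim\sqrt D\,L$.*

*Proof.* Fix $f\in\{r,u\}$ and write $d=\widehat\theta_f-\theta_f$. We construct the list online. While some current arm $x$ has $|\langle d,\phi(x)\rangle|>\lambda\omega_t(x)$, repair it with the sign opposite to the error. This changes $\|d\|_{\Sigma_t}^2$ by
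$$\lambda^2-2\lambda|\langle d,\phi(x)\rangle|/\omega_t(x)<-\lambda^2 .$$
The loop therefore terminates, and the expert is then accurate by Lemma 2.

Now consider (3). Put $a=\langle d,\phi(Z_t)\rangle$, $e=Y-\langle\theta_f,\phi(Z_t)\rangle$ and $\omega=\omega_t(Z_t)$. Direct expansion shows that the new error $d'$ satisfies
$$\|d'\|^2_{\Sigma_{t+1}}-\|d\|^2_{\Sigma_t}=e^2-\frac{(e-a)^2}{1+\omega^2}.$$
Given the past and $Z_t$, the variable $e$ has variance one and mean of absolute value at most $\alpha$. The expected increase is thus at most $\alpha^2+\log(1+\omega^2)$.

The terms $\log(1+\omega^2)$ sum to at most $\Gamma$. The potential starts at no more than $5D$ and stays nonnegative. Summing over both functions gives $\lambda^2\mathbb E|\rho^*|\le2(5D+\alpha^2T+\Gamma)\lesssim DL$. ∎

Let $\Delta_t=\max_{|S|=M}(r-\zeta_tu)(S)-(r-\zeta_tu)(S(t))\ge0$.

**Lemma 4 (Aggregation).** *Consider a fixed interval of $\tau$ rounds that starts from the weights $\pi$ and uses one value $\eta\le1/12$. If a random list $\rho^*$ is accurate throughout it, then*
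$$\frac{\mathbb E\sum_t\Delta_t}{M(1+\Lambda)}\le4\alpha\tau+2\,\mathbb E\sum_tW_t(Z_t)+\eta\tau\Big(150+96D\log\frac1\eta\Big)+\frac{2L(1+\mathbb E|\rho^*|)}{\eta}.$$

*Proof.* The function $f_t=(r-\zeta_tu)/(1+\Lambda)$ lies in $\mathcal F$ by convexity and symmetry. Condition on the past and $c(t)$, and drop the index $t$. Since $\mathbb E[Y^2\mid Z]\le2$, (1) and Jensen's inequality give, for every fixed $\rho$,
$$|\mathbb Ey^\rho-f^\rho|\le\alpha+\eta\bar v^\rho,\qquad\mathbb E(y^\rho)^2\le2\bar v^\rho.\tag{4}$$
This includes arms with $v_P>1/\eta$, because there $|f|\le1=\eta\bar v$. Integrating Lemma 1(a) gives $\mathbb E_P\bar v\le1+16D\log(1/\eta)$.

*Upper bound on the total weight.* By (4), the expected multiplier of $w(\rho)$ is at most $e^{\eta G^\rho}$, where $G=f+\alpha+2W+6\eta\bar v\in[-1,12]$. Use $e^{\eta G}\le1+\eta G+144\eta^2$ and Jensen's inequality. The expected increment of $\log\sum_\rho w(\rho)$ is then at most
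$$\eta\,\mathbb E_P[f+2W]+\eta\alpha+\eta^2\big(150+96D\log(1/\eta)\big).\tag{5}$$

*Lower bound on the total weight.* For every real $z$, we have $(1+z+z^2)^{-1}\le1-z+z^2$. By (4), the running product
$$K(\rho)=\prod_t\frac{\exp\big(\eta(f_t^\rho-\alpha-3\eta\bar v_t^\rho)\big)}{1+\eta y_t^\rho+(\eta y_t^\rho)^2}$$
is a supermartingale for each fixed $\rho$. Hence
$$\mathbb E\log\big(\pi(\rho^*)K(\rho^*)\big)\le\log\mathbb E\sum\nolimits_\rho\pi(\rho)K(\rho)\le0 .$$
The final weight of $\rho^*$ equals $\pi(\rho^*)K(\rho^*)^{-1}\exp\big(\eta\sum_t(f_t^{\rho^*}+2W_t^{\rho^*}-\alpha)\big)$. Therefore
$$\mathbb E\log\sum_\rho w(\rho)\ge\eta\,\mathbb E\sum_t\big(f_t^{\rho^*}+2W_t^{\rho^*}-\alpha\big)-2\,\mathbb E\log\frac1{\pi(\rho^*)}.\tag{6}$$

Accuracy and step 2 give $\max_Sf_t(S)/M\le f_t^{\rho^*}+2W_t^{\rho^*}+2\alpha$. Also $\log(1/\pi(\rho))\le L(1+|\rho|)$, and $\mathbb E_{P_t}f_t$ is the conditional mean of $f_t(S(t))/M$. Combining (5) and (6) proves the lemma. ∎

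Since $\sum_t\min\{1,\omega_t(Z_t)^2\}\le2\Gamma$, Cauchy–Schwarz gives $\sum_{t\le\tau}W_t(Z_t)\le2\lambda\sqrt{2\Gamma\tau}$. Also $\alpha\tau\le\sqrt{D\tau}$. By Lemma 3, the last two terms of Lemma 4 are $O(D^{3/4}L^22^{k/2})$ in epoch $k$. Summing over epochs gives an absolute constant $C_0$ with
$$\mathbb E\sum_{t\le\tau}\Delta_t\le C_0M(1+\Lambda)D^{3/4}L^2\sqrt\tau\qquad\forall\tau\in[T].\tag{7}$$

### C. Proofs of Theorems 1–3

Write $\mathbb E_t$ for expectation given the past and $p_t$, before $c(t)$ is drawn. We have $|\mathbb E_tI_t|\le3M$ and $\mathbb E_tI_t^2\le8M^2$.

*Proof of Theorem 1.* The unconstrained claim is (7) with $\Lambda=0$. Otherwise, comparing with the map that attains $\mathrm{OPT}_t$ gives
$$\mathrm{OPT}_t-\mathbb E_tr(S(t))\le\mathbb E_t\Delta_t-\zeta_t\mathbb E_tI_t+\Lambda\epsilon_t .$$
Let $\Psi_t(q)=\int_0^{[q]^+}\min\{y/V_t,\Lambda\}\,dy$. This function is nonnegative, nonincreasing in $t$, and has a $1/V_t$-Lipschitz derivative. Thus
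$$\Psi_{t+1}(Q(t+1))\le\Psi_t(Q(t))+\zeta_tI_t+I_t^2/(2V_t).$$
Telescoping gives $-\mathbb E\sum_{t\le\tau}\zeta_tI_t\le8M^2\sqrt\tau/\delta$. Now apply (7) and $\sum_{t\le\tau}\epsilon_t\le2C_1MD^{3/4}L^2\sqrt\tau$. ∎

*Proof of Theorem 2.* If $Q(t)\ge\Lambda V_t$, then $\zeta_t=\Lambda$. Comparing with the Slater map gives
$$\mathbb E_tI_t\le\frac{\mathbb E_t\Delta_t+2M}{\Lambda}-\delta+\epsilon_t\le\frac{\mathbb E_t\Delta_t}{\Lambda}.$$
Let $t_0\le\tau$ be the last round with $Q(t_0)<\Lambda V_{t_0}$. It exists because $Q(1)=0$. Then $Q(\tau+1)=[Q(t_0)+\sum_{t=t_0}^\tau I_t]^+$, so
$$Q(\tau+1)\le\Lambda V_\tau+3M+\frac1\Lambda\sum_{t\le\tau}\mathbb E_t\Delta_t+2\max_{t'\le\tau}\Big|\sum_{t\le t'}(I_t-\mathbb E_tI_t)\Big| .$$
By Doob's inequality, the last term has mean at most $12M\sqrt\tau$. With $C_1=19+2C_0$, (7) gives $\mathbb EQ(\tau+1)\le C_1MD^{3/4}L^2\sqrt\tau$.

Since $\sum_{t\le\tau}I_t\le Q(\tau+1)$ and $\epsilon_t$ is nonincreasing,
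$$\mathcal V(\tau)\le\big[C_1MD^{3/4}L^2\sqrt\tau-\tau\epsilon_\tau\big]^+ .$$
Both claims follow from the definition of $\epsilon_\tau$. ∎

*Proof of Theorem 3.* Let $k=2+\lfloor576R_{\rm iid}(T)^2/T\rfloor$. We show that $D\le2k$. This is clear if $k>T$.

Otherwise, suppose there is a star of $2k$ points and height $h=\frac13\sqrt{k/T}$. At least $k$ of its points $x_j$ satisfy $\sum_{i\ne j}f_i(x_j)^2\le h^2/2$. Offer $k$ such points in every round, and let the reward be one of their functions $f_i$, chosen uniformly.

For any algorithm, the divergence from the run with reward $0$ to the run with reward $f_i$ averages at most $3h^2T/(4k)=1/12$. By Pinsker's inequality, the average fraction of rounds in which $x_i$ is played is at most $1/k+1/\sqrt{24}<3/4$. Every other arm loses at least $h/2$. So $R_{\rm iid}(T)\ge hT/8=\sqrt{kT}/24$, contrary to the choice of $k$.

Hence $s(\sqrt{2k/T})\le s(h)<2k$, which gives $D\le2k$. Theorem 1 completes the proof. ∎

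### D. Corollary on Sample Complexity

Theorem 3 is vacuous above $T^{5/6}$. In that range, learnability still transfers to a roughly quadratically longer horizon.

**Corollary 1.** *For every class of Section III and all $n\le T$,*
$$\frac{R_{\rm ada}(T)}{T}\lesssim\Big(\frac{R_{\rm iid}(n)}{n}+\frac1{\sqrt n}\Big)\Big(1+\frac{n\log(2T)}{\sqrt T}\Big).$$

*Proof.* Define $D$ and $\alpha=\sqrt{D/n}$ at horizon $n$. We may assume $\alpha\le1$. Run the unconstrained algorithm with $\phi(x)=w_x$ and $\theta_f=f$ from (2). Set $\lambda=1$, freeze $\Sigma_t=64nI$, and omit (3) and the resets.

Then $W_t\le\alpha$. The first paragraph of the proof of Lemma 3 gives at most $64n$ repairs per function. Lemma 4 with $\eta=\frac1{12}\sqrt{n/(DT)}$ bounds the regret by $C\alpha(T+n\sqrt T\log(2T))$. Finally, Theorem 3 bounds $\alpha$. ∎

## VI. Lower Bounds

We first check that small $D$ implies small i.i.d. regret. We then bound the stars of certain random classes and construct the hard class.

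### A. Regret under I.I.D. Contexts

**Lemma 5.** *With i.i.d. contexts, $M=1$ and no constraint, some algorithm has regret $O(L^{3/2}\sqrt{DT})$.*

*Proof.* Use batches $j=0,1,\dots$ of length $\lceil b_j\rceil$, where $b_j=(1+\frac1{4L})^j$. Each possible context $c$ carries a precision $\sigma(c)$, initially $1$. It also carries active and unresolved sets $A(c)\supseteq U(c)$, both initially $[N]$. Within a batch, play a uniform arm of $U(c)$.

After the batch, update every context as follows.

- Each unresolved arm that is $\sigma(c)$-predictable from the batch inputs receives the corresponding linear estimate and leaves $U(c)$.
- If $U(c)$ becomes empty, deactivate the arms whose estimate is more than $2(\alpha+2\sqrt L\sigma(c))$ below the best. Then halve $\sigma(c)$ and set $U(c)=A(c)$.

The inputs of a batch are independent of its noise. So, for a fresh context, with probability at least $1-1/T$, every estimate made at a precision $\sigma$ has error at most $\alpha+2\sqrt L\sigma$. On this event the best arm stays active, and every active arm has gap at most $4\alpha+16\sqrt L\sigma(c)$.

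Let $\Phi(c)=\sigma(c)(L+1+\log|U(c)|)$, which lies in $[L\sigma(c),2L\sigma(c)]$. An update lowers $\Phi(c)$ by at least $\sigma(c)$ times the fraction of $U(c)$ that it resolves. This also holds when the precision is halved.

Given the earlier batches, a fresh context with a uniform unresolved arm is exchangeable with the samples of batch $j$. By Lemma 1(b), that arm fails to be $\sigma$-predictable with probability at most $16D/(\sigma^2b_j)$. Let $\Phi_j$ be the mean potential of a fresh context before batch $j$. Then
$$\Phi_{j+1}\le\Big(1-\frac1{2L}\Big)\Phi_j+\sum_{\sigma=1,\frac12,\frac14,\dots}\min\Big\{\sigma,\frac{16D}{\sigma b_j}\Big\}\le\Big(1-\frac1{2L}\Big)\Phi_j+16\sqrt{D/b_j}.$$
Induction gives $\Phi_j\le64L\sqrt{D/b_j}$, so $\mathbb E\sigma(c)\le64\sqrt{D/b_j}$. The regret is at most $4\alpha T+2+C\sqrt L\sum_j\sqrt{Db_j}\lesssim L^{3/2}\sqrt{DT}$. ∎

### B. Random Classes with Small Stars

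Let $P$ be a sufficiently large integer and $m\le P$. Consider at most $P$ *types*. Each has a *level* in $[P]$, and each level contains at most $m$ types.

Fix $1\le m_1\le m_2\le\dots\le m$. A type $i$ of level $t$ receives an independent vector $\mathbf u_i\in\mathbb R^m$. Its first $m_t$ coordinates are independent $\mathcal N(0,\sigma^2)$, and the rest vanish. Each input $x$ has a type $i(x)$. Let $\mathcal G$ be a finite family of functions
$$g(x)=\langle\mathbf u_{i(x)},\theta_g\rangle+o(x)+e_g(x),\tag{8}$$
where $\theta_g$, $o$ and $e_g$ may depend on the random vectors.

We say that $\mathcal G$ has *few patterns* if the following holds for every $t$ and every set $J$ of $k$ types of level above $t$. There is a collection of at most $P^{4k}$ subsets of $\mathbb R^J$, each of size at most $P^4$, such that:

- the collection depends only on the vectors of level above $t$;
- for any inputs $x_i$ of type $i$, $i\in J$, one member of the collection contains all the vectors $(e_g(x_i))_{i\in J}$, $g\in\mathcal G$.

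**Lemma 6.** *Fix $\xi>0$ and suppose that $\mathcal G$ has few patterns. With probability at least $0.9$, the following holds. If $|e_g(x)|\le\xi$ for all $g$ and $x$, then $\operatorname{absconv}(\mathcal G)$ satisfies $s(C\xi\log P)\le Cm\log^2P$.*

*Proof.* Put $q=\lceil256\log P\rceil$ and $k=\lceil108^2qm\log P\rceil$. We will predict the low-level points of a star from its $k$ highest-level points.

*Step 1: Regression loses fewer than $q$ directions.* Fix $t$ and a set $J$ of $k$ types of level above $t$. Write the matrix with rows $\mathbf u_i$, $i\in J$, as $[B_1\ B_2]$, where $B_1$ has $m_t$ columns. Let $\Pi$ project onto the orthogonal complement of the columns of $B_2$. Given $B_2$, the matrix $\Pi B_1/\sigma$ acts as a standard Gaussian $k'\times m_t$ matrix, with $k'\ge k/2$.

Let $\mu_j$ be its singular values. We use the standard bound $\Pr\{\min_j\mu_j\le\sqrt{k'}-\sqrt{m_t}-y\}\le e^{-y^2/2}$ [21]. It shows that
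$$\psi=\Big(\sum\nolimits_j\big([\sqrt{k'}/2-\mu_j]^+\big)^2\Big)^{1/2}$$
has median zero. The vector of singular values is 1-Lipschitz in the Frobenius norm, so Gaussian concentration gives $\Pr\{\psi\ge y\}\le e^{-y^2/2}$.

Consequently, $q$ singular values lie below $\sqrt{k'}/4$ with probability at most $e^{-qk'/32}\le P^{-4k}$. There are at most $P^{k+1}$ pairs $(t,J)$. With high probability, this event occurs for none of them.

Let $E$ be the span of the right singular vectors of $\Pi B_1$ with singular value below $\sigma\sqrt k/6$. Then $\dim E<q$. Invert the other singular values and compose with $\Pi$. This gives a matrix $H$ with
$$\|H\|\le\frac6{\sigma\sqrt k},\qquad H[B_1\ B_2]\theta=\operatorname{Proj}_{E^\perp}\theta',\tag{9}$$
where $\theta'$ denotes the first $m_t$ coordinates of $\theta$.

*Step 2: Regression rarely amplifies a pattern.* For a type $i$ of level at most $t$, regard $\mathbf u_i$ as a vector of $\mathbb R^{m_t}$ and set $a_i=H^\top\mathbf u_i$. With high probability, all types satisfy $\|\mathbf u_i\|\le3\sigma\sqrt{m\log P}$. Then $\|a_i\|\le1/(6\sqrt q)$.

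Fix a member of the collection for $(t,J)$. Call $i$ *bad* if $|\langle a_i,e\rangle|>36\xi\sqrt{\log P}$ for some $e$ in this member with $\|e\|_\infty\le\xi$.

Condition on the vectors of level above $t$. Each $\langle a_i,e\rangle=\langle\mathbf u_i,He\rangle$ is Gaussian with standard deviation at most $6\xi$. The types are therefore bad independently, each with probability at most $2P^{-14}$. The probability that some $(t,J)$ and some member have $k$ bad types is at most $P^{5k+1}(2P^{-13})^k$. For large $P$, all events of Steps 1 and 2 hold together with probability at least $0.9$.

*Step 3: Stars are far from low rank.* Let $A=(f_i(x_j))$ be the matrix of a star of height $h$ with $4p$ points. Then $\|A-hI\|_F\le h\sqrt p$. The Frobenius distance from $hI$ to the matrices of rank at most $p$ is $h\sqrt{3p}$. Since $1+\frac23<\sqrt3$, no such matrix is entrywise within $h/(6\sqrt p)$ of $A$.

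*Step 4: Conclusion.* Take a star of height $h=444\xi\sqrt{q\log P}$. Every $f\in\operatorname{absconv}(\mathcal G)$ has the form $\langle\mathbf u_{i(x)},\theta\rangle+\kappa o(x)+e(x)$, with $e\in\operatorname{absconv}\{e_g\}$.

On inputs of one type, these functions are within $\xi$ of a two-dimensional space. By Step 3, the star has fewer than 8 points of each type.

Suppose it has at least $8(2k+m+4q)$ points. Keep one point of each type present. Let $J$ consist of $k$ of these types with the highest levels, and let $t+1$ be the lowest level in $J$. At most $m$ other types have level $t+1$. So at least $k+4q$ have level at most $t$, and at least $4q$ of those are not bad.

Let $y$ be the kept point of such a type $i$. Use a subscript $J$ for restriction to the kept points of $J$. By (9),
$$f(y)-\langle a_i,f_J\rangle=\underbrace{\langle\mathbf u_i,\operatorname{Proj}_E\theta'\rangle+\kappa\big(o(y)-\langle a_i,o_J\rangle\big)}_{\text{rank at most }q\text{ in }(f,y)}+e(y)-\langle a_i,e_J\rangle .$$
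The last two terms total at most $37\xi\sqrt{\log P}=h/(12\sqrt q)$ in absolute value.

If $f$ is the star function of one of these $4q$ points, then $\|f_J\|\le h/2$, so $|\langle a_i,f_J\rangle|\le h/(12\sqrt q)$. The matrix of these $4q$ points is therefore entrywise within $h/(6\sqrt q)$ of rank $q$. This contradicts Step 3. ∎

### C. Proof of Theorem 4

The class encodes $n$ successive bandit problems, each with $K=n^2$ arms. The arms of each stage measure the solutions of all earlier stages linearly, which keeps stars small. When the stages arrive in order, these measurements come too late to help.

**Construction.** Let $m_0=\lceil Cn\log T\rceil$ for a large $C$, and let $m=nm_0$. The types are the pairs $(t,a)\in[n]\times[K]$, with level $t$. Draw $\mathbf u_{t,a}$ as above with $m_t=tm_0$ and $\sigma^2=1/m_0$. Let $\mathbf v_{t,a}\in\mathbb R^{m_0}$ be its $t$-th block.

For a word $\nu\in[K]^j$, put $\theta(\nu)=(\mathbf v_{1,\nu_1},\dots,\mathbf v_{j,\nu_j},0,\dots,0)$. An input is a pair $x=(\nu,a)$ with $\nu\in[K]^{t-1}$. Its type is $(t,a)$. For each $\ell\in[K]^n$, define $g_\ell$ by (8) with
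$$\theta_{g_\ell}=\theta(\ell),\qquad o(x)=-\langle\mathbf u_{t,a},\theta(\nu)\rangle,$$
$$e_{g_\ell}(x)=\mathbf 1\{\nu=\ell_{<t}\}\big(\mathbf 1\{a=\ell_t\}-\langle\mathbf v_{t,a},\mathbf v_{t,\ell_t}\rangle\big).$$
Along its own path, $g_\ell$ is exactly an indicator:
$$g_\ell(\ell_{<t},a)=\mathbf 1\{a=\ell_t\}.\tag{10}$$

**Few patterns.** Take $P=T^2$. Fix $k$ inputs $(\nu_i,a_i)$ of distinct types $(t_i,a_i)$, all with $t_i>t$. Given $\ell$, label input $i$ by $\ell_{t_i}$ if $\nu_i$ is a prefix of $\ell$, and by $0$ otherwise. The labels and the vectors of level above $t$ determine the pattern of $e_{g_\ell}$.

The labels are determined by the longest $\nu_i$ that is a prefix of $\ell$, together with the next letter of $\ell$. So there are at most $kK+1\le P^4$ patterns.

The set of possible label vectors is determined by recording three items for each $i$:

- the first index with the same word $\nu_i$;
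- an index of the longest proper prefix of $\nu_i$ among the $k$ words, if there is one;
- the letter of $\nu_i$ following that prefix.

There are at most $(k(k+1)K)^k\le P^{4k}$ such records. Hence the family has few patterns.

**Boundedness.** By Bernstein's inequality, with probability at least $1-T^{-3}$,
$$|\langle\mathbf v_{t,a},\mathbf v_{t,a'}\rangle-\mathbf 1\{a=a'\}|\le\xi:=n^{-1/2}\quad\forall t,a,a'.\tag{11}$$
Call $\ell$ *typical* if $|\langle\mathbf u_{t,a},\theta(\ell_{<t})\rangle|\le1$ for all $(t,a)$. For fixed $\ell$, the vector $\mathbf u_{t,a}$ is independent of $\theta(\ell_{<t})$. When $\|\theta(\ell_{<t})\|^2\le2n$, as under (11), the inner product has conditional variance at most $2/(C\log T)$. So each $\ell$ is atypical with probability at most $T^{-2}$.

We can therefore fix the vectors so that (11) holds, the conclusion of Lemma 6 holds, and at least $99\%$ of the words $\ell$ are typical. Keep only the typical $\ell$, and only the inputs whose word is a prefix of a typical one. Then $|g_\ell|\le4$. Set
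$$h=\tfrac14\sqrt{n^3/T}\le\tfrac14,\qquad\mathcal F=h\cdot\operatorname{absconv}\{g_\ell:\ell\text{ typical}\}.$$

**I.i.d. contexts.** We have $h\xi=n/(4\sqrt T)$, and restriction cannot enlarge a star. Lemma 6 thus gives $s(Cn\log T/\sqrt T)\le Cn^2\log^3T$. Hence $D\lesssim n^2\log^3T$, and Lemma 5 gives $R_{\rm iid}(T)\lesssim n\sqrt T\log^3T$.

**Oblivious contexts.** Draw $\ell$ uniformly from $[K]^n$. In stage $t\in[n]$, offer the arms $(\ell_{<t},a)$, $a\in[K]$, for $\lfloor T/n\rfloor$ rounds, with reward $hg_\ell$. Repeat the last context in any leftover rounds. Extend the algorithm arbitrarily to atypical $\ell$.

By (10), $\ell_t$ is uniform given everything observed before the first reward of stage $t$. Compare this stage with one whose rewards all have mean zero. By Pinsker's inequality, arm $\ell_t$ is played in an expected fraction at most
$$\frac1K+\sqrt{\frac{h^2T}{4nK}}\le\frac58$$
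of the stage. The average regret is therefore at least $\frac38hn\lfloor T/n\rfloor\ge\frac3{16}hT$.

Atypical words contribute at most $hT/100$ to this average. So some typical $\ell$, with its fixed context sequence, forces regret at least $hT/6=n^{3/2}\sqrt T/24$. ∎

### D. The Eluder Dimension Does Not Suffice

**Proposition 1.** *For every sufficiently large $T$, some class of Section III on $\mathcal X=[T]$ has $D\lesssim\sqrt T\log^3T$ and contains functions $f_1,\dots,f_T$ with $f_t(t)\ge1/4$ and $f_t(x)=0$ for all $x<t$.*

*Proof.* Make each input its own type and level. Take $P=T$, $m_t=m=\lceil\sqrt T\rceil$ and $\sigma^2=1/m$. Let $g_t(x)=\langle\mathbf u_x,\mathbf u_t\rangle\mathbf 1\{x\ge t\}$. This has the form (8) with $o=0$ and $e_{g_t}(x)=-\langle\mathbf u_x,\mathbf u_t\rangle\mathbf 1\{x<t\}$.

On inputs above any given level there are at most $T$ patterns, and they depend only on vectors above that level. With high probability, $|e_{g_t}|\le C\sqrt{\log T/m}$ and $\frac12\le\|\mathbf u_t\|^2\le2$ for all $t$. Set $f_t=g_t/2$ and $\mathcal F=\operatorname{absconv}\{f_t\}$, and apply Lemma 6. ∎

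This class has eluder dimension at least $T$ at a constant scale, so bounds through the eluder dimension are vacuous. Moreover, suppose the inputs arrive in order and the true reward is zero. Every least-squares confidence set that contains the truth also contains $\pm f_t$ in round $t$, so its widths sum to $\Omega(T)$. Theorem 1 nevertheless gives regret $\widetilde O(T^{7/8})$ for the plain problem under adaptive contexts.

## VII. Conclusion & Future Work

For a known convex symmetric class, learnability with many arms and i.i.d. contexts implies learnability with adaptive contexts. Under Slater's condition, this extends to combinatorial selection and an anytime constraint. In the worst case the dimension is raised to the power $3/2$, and oblivious contexts already force this loss.

Three questions remain open. The first is to implement the algorithm efficiently for specific architectures. The second is the optimal dependence on $M$ and $\delta$. The third is the best relation between regret exponents when a single class must satisfy an i.i.d. bound at all horizons.
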